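# L-Budget Clustering of Planar Curves under Insertions: The Small-Space Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

L-budget clustering asks for center curves with at most $L$ vertices in total that minimize the largest Fréchet distance from an input curve to its nearest center. For planar curves with at most $L$ vertices that are inserted one at a time, Buchin et al. (SWAT 2024) maintain an $(8+\varepsilon)$-approximation that may exceed the budget by a factor of $1+\varepsilon$. In the same setting, we give a deterministic $(3+\varepsilon)$-approximation that never exceeds the budget. It uses $O(L\varepsilon^{-1}\log\varepsilon^{-1})$ space and $O^*(L^2\log^2L)$ worst-case time per insertion on a real RAM, where $O^*$ hides factors depending on $\varepsilon$. The time bound saves almost a factor of $L$ and does not depend on the spread of the input.

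We also show that the constant 3 is optimal in small space. For fixed $\varepsilon>0$, a randomized $(3-\varepsilon)$-approximation with a constant number of passes needs $2^{\Omega(L)}$ bits on streams of $2^{O(L)}$ curves, even if it may exceed the budget by any fixed factor.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** clustering, streaming algorithm, polygonal curves, Fréchet distance, simplification, space lower bound

## 1 Introduction

When a large collection of trajectories is replaced by a few representatives, the storage needed is the total number of their vertices. A good summary may therefore consist of many simple curves, a few detailed ones, or a mixture. If the collection keeps growing and old curves are discarded, the summary must be maintained with little more memory than it occupies.

For points, this is the streaming $k$-center problem. The doubling algorithm of Charikar et al. [7] has ratio 8 and stores $O(k)$ points. McCutchen and Khuller [16] and Guha [10] reach ratio $2+\varepsilon$ with $O(k\varepsilon^{-1}\log\varepsilon^{-1})$ points. Kale [15] treats centers that have weights and must be chosen from the stream. Under a bound on the total weight, he obtains ratio $17+\varepsilon$ in polynomial time and $7+\varepsilon$ by exhaustive search.

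For curves under the Fréchet distance, the centers are usually not input curves. In the offline $(k,\ell)$-center problem, each of $k$ centers has at most $\ell$ vertices. Buchin et al. [6] give a 3-approximation in the plane and prove that ratios below 2.25 are NP-hard.

Buchin, Buchin, Gudmundsson, Plätz, Thiel and Wong [5] introduced *L-budget clustering*, which bounds only the total number of vertices. Their main theorem concerns the *dynamic setting*, in which planar curves with at most $L$ vertices are inserted one by one. It gives ratio $8+\varepsilon$ with budget $(1+\varepsilon)L$. An insertion takes $O^*(L^3\log L+L^2\log(r^*/r_0))$ time, where $r_0$ and $r^*$ are the initial and the optimal radius. They also state, without a separate proof, that the ratio can be lowered to $2+\varepsilon$ with a factor $O(\varepsilon^{-1})$ more time and space.

We improve the ratio, the budget and the running time of their theorem simultaneously (Theorem 9). Already for $\varepsilon=1/2$ we obtain ratio 3.5 with budget exactly $L$ in $O(L)$ space. We then prove that every constant ratio below 3 requires exponential space (Theorem 16). In particular, the ratio $2+\varepsilon$ stated in [5] cannot be achieved with a number of bits polynomial in $L$. Table 1 lists the bounds.

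**Table 1** Dynamic L-budget clustering of curves with at most $L$ vertices. In the last row, $\varepsilon>0$ and $\alpha\ge1$ are arbitrary constants.

| Result | Dimension | Ratio | Budget | Time per insertion | Space |
|---|---|---|---|---|---|
| [5] | 2 | $8+\varepsilon$ | $(1+\varepsilon)L$ | $O^*(L^3\log L+L^2\log(r^*/r_0))$ | $O(L\varepsilon^{-1})$ |
| Thm. 9 | 2 | $3.5$ | $L$ | $O(L^2\log^2L)$ | $O(L)$ |
| Thm. 9 | 2 | $3+\varepsilon$ | $L$ | $O^*(L^2\log^2L)$ | $O(L\varepsilon^{-1}\log\varepsilon^{-1})$ |
| Thm. 9 | any fixed | $6+\varepsilon$ | $L$ | $O^*(L^3)$ | $O(L\varepsilon^{-1}\log\varepsilon^{-1})$ |
| Thm. 9 | any fixed | $10+\varepsilon$ | $L$ | $O^*(L^2\log L)$ | $O(L\varepsilon^{-1}\log\varepsilon^{-1})$ |
| Thm. 16 | 2 | $3-\varepsilon$ | $\alpha L$ | unbounded | $2^{\Omega(L)}$ bits needed |

The resource augmentation in [5] comes from storing a range of simplifications of each center, to be used when the radius grows. We store a single simplification. When the radius grows, we treat the old centers as input and cluster them again, following Guha's stream-strapping technique [10]. Since centers are unrestricted, this perturbs the optimal radius slightly and costs nothing in the budget. To make the update time independent of the spread, we estimate the optimal radius of the stored curves in near-quadratic time and linear space.

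The lower bound encodes strings as curves, using the circles of radii 1, 2 and 3 and the buffer gadgets of [6]. We replace the triangles used there by near-circular loops and read letters from winding angles. Its main ingredient is a family of strings that has no short common supersequence, although each member is a subsequence of all but a constant number of exponentially many short codewords.

**Overview.** Section 2 collects the simplification results that we use. Section 3 gives a decision procedure and a radius estimate for a static set of curves, and Section 4 builds the dynamic algorithm from them. Section 5 constructs the family of strings, and Section 6 derives the lower bound.

## 2 Simplification

A curve $z$ is given by a nonempty sequence of $\mathbf{cplx}(z)$ vertices. The complexity of a set of curves is the sum of their complexities. We write $\mathbf d_F$ for the continuous Fréchet distance. The dimension is fixed, and running times refer to the real RAM. Whether $\mathbf d_F(y,z)\le r$ can be decided in $O(\mathbf{cplx}(y)\,\mathbf{cplx}(z))$ time [3]. Processing the free-space diagram row by row, this takes linear space.

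Let $\kappa(z,r)$ be the least complexity of any curve within distance $r$ of $z$. For $\gamma\ge1$, a *$\gamma$-simplifier* takes $z$ and $r\ge0$ and returns a curve $\mathbf S(z,r)$ with
$$\mathbf d_F(z,\mathbf S(z,r))\le\gamma r\qquad\text{and}\qquad \mathbf{cplx}(\mathbf S(z,r))\le\kappa(z,r).$$
A *shortcut simplification with error $r$* is a subsequence of the vertices of $z$, including the first and the last, in which each edge is within Fréchet distance $r$ of the subcurve that it replaces.

▶ **Lemma 1** (Agarwal et al. [2]). *A curve $z$ with $m\ge2$ vertices has a shortcut simplification with error $4r$ and at most $\max(2,\kappa(z,r))$ vertices. One with error $8r$ and at most $\max(2,\kappa(z,r))$ vertices can be computed in $O(m\log m)$ time and $O(m)$ space.*

▶ **Lemma 2.** *The following simplifiers use $O(m)$ space and $T(m)$ time on curves with $m$ vertices:*

1. *a 1-simplifier in the plane, with $T(m)=O(m^2\log^2m)$;*
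2. *a 4-simplifier in any fixed dimension, with $T(m)=O(m^3)$;*
3. *an 8-simplifier in any fixed dimension, with $T(m)=O(m\log m)$.*

**Proof.** For 2 and 3, return the first vertex if all vertices are within $2r$ of it. Otherwise $\kappa(z,r)\ge2$ and Lemma 1 applies. This gives 3 directly. For 2, compute a shortest path in the graph of shortcuts with error at most $4r$ [13], testing each shortcut in $O(m)$ time when it is needed.

For 1 and $r>0$, first check whether a disk of radius $r$ contains $z$. If not, use the algorithm of Guibas et al. [11, Theorem 14 with Definition 4]. It computes a curve of minimum complexity within Fréchet distance $r$ in the stated time and space, and is also the subroutine used in [5]. For $r=0$ use simplifier 3, which is then exact. ◀

## 3 Static L-budget clustering

Fix the budget $L\ge1$. The *radius* of a set $C$ of centers for a finite set $P$ of curves is $\max_{z\in P}\min_{c\in C}\mathbf d_F(z,c)$. Let $\operatorname{opt}(P)$ be the least radius over all $C$ with $\mathbf{cplx}(C)\le L$. The minimum exists by compactness, and it does not decrease when curves are added to $P$.

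Let $H(P,P')$ be the Hausdorff distance between two sets of curves with respect to $\mathbf d_F$, with $H(\emptyset,\emptyset)=0$. Any set of centers for $P$ may also be used for $P'$, so
$$|\operatorname{opt}(P)-\operatorname{opt}(P')|\le H(P,P').\tag{1}$$

**Deciding a radius.** An *instance* consists of a guess $r\ge0$ and a set $C$ of centers, initially empty. It receives curves through Algorithm 1. This is the static decider of [5], which is related to the weighted center algorithm of Hochbaum and Shmoys [12], except that the curves are not sorted. The witness argument of [5] works in any order.

**Algorithm 1** Feed.

```
Data: instance (r, C), curve z, γ-simplifier S
Result: updated instance
if the instance has overflowed then return
if d_F(z, c) > (2+γ)r for all c ∈ C then C ← C ∪ {S(z, r)}
if cplx(C) > L then mark the instance as overflowed and discard C
```

▶ **Lemma 3.** *Let $P$ be the set of curves fed to an instance with guess $r$. If the instance has overflowed, then $\operatorname{opt}(P)>r$. Otherwise $\mathbf{cplx}(C)\le L$ and $H(P,C)\le(2+\gamma)r$.*

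**Proof.** Without overflow, every curve of $P$ is within $(2+\gamma)r$ of a center, and every center is within $\gamma r$ of a curve of $P$.

Now consider the moment of overflow. Let $c_i=\mathbf S(z_i,r)$ be the centers in order of creation. For $i<j$,
$$\mathbf d_F(z_j,z_i)\ge \mathbf d_F(z_j,c_i)-\mathbf d_F(c_i,z_i)>2r.$$
A solution of radius at most $r$ therefore serves the curves $z_i$ by distinct centers. Its complexity is at least $\sum_i\kappa(z_i,r)\ge\sum_i\mathbf{cplx}(c_i)>L$. ◀

**Estimating the radius.** Let $Q$ be a set of curves of total complexity $M$. We search for $\operatorname{opt}(Q)$ among two types of *candidates*. Type (i) consists of the distances from a vertex of $Q$ to a vertex or an edge of $Q$, including 0.

For type (ii), we reduce each $z\in Q$ to a point by greedy deletions, similarly to Abam et al. [1]. Put $z^0=z$. If $z^t$ has at least three vertices, delete the interior vertex that is closest to the segment joining its two neighbors, and let $\mu_{t+1}$ be its distance to that segment. If $z^t$ has two vertices, delete the second, and let $\mu_{t+1}$ be the distance between them. In both cases the resulting curve $z^{t+1}$ satisfies $\mathbf d_F(z^t,z^{t+1})\le\mu_{t+1}$. The candidates of type (ii) are the sums $E_t=\mu_1+\dots+\mu_t$. Note that $\mathbf d_F(z,z^t)\le E_t$.

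Part (a) below is a variant of an observation of Driemel, Har-Peled and Wenk [9].

▶ **Lemma 4.**

*(a) If $y,z\in Q$ and $D=\mathbf d_F(y,z)$, then some candidate lies in $[D/2,4D]$.*

*(b) If $z\in Q$, and $D>0$ is the least distance from $z$ to a curve with at most $\ell$ vertices, then some candidate lies in $[D,17D]$.*

**Proof.** (a) If one curve is a point, then $D$ is a candidate. Otherwise let $x$ be the largest candidate of type (i) with $x\le4D$. We show that $D\le2x$.

An optimal matching follows a monotone staircase of cells in the free-space diagram. It assigns to each interior vertex $p$ of either curve an edge $e(p)$ of the other curve and a point $\pi(p)\in e(p)$ with $\|p-\pi(p)\|\le D$. Points assigned to the same edge appear along it in the order of their vertices.

Let $\pi'(p)$ be the point of $e(p)$ nearest to $p$. The distance $\|p-\pi'(p)\|$ is a candidate and is at most $D$, so it is at most $x$. The same holds for the distance between the two start points and between the two end points. Projection onto a segment does not increase distances, so $\|\pi'(p)-\pi(p)\|\le D$.

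Consider $p$ and the earlier vertices assigned to $e(p)$. Among their projections, let $\pi''(p)=\pi'(p')$ be the one furthest along the edge. If it lies strictly after $\pi'(p)$, then $\|\pi'(p')-\pi'(p)\|\le2D$, because $\pi(p')$ does not lie after $\pi(p)$. Hence $\|p-p'\|\le4D$, and so $\|p-p'\|\le x$. In every case $\|p-\pi''(p)\|\le2x$.

The points $\pi''(p)$ are in order on each edge, so they define a monotone path through the same staircase. The free space in each cell is convex, which gives $D\le2x$.

(b) We have $E_0=0$, and the last sum is at least $D$. Choose $t$ with $E_t<D\le E_{t+1}$. Then $z^t$ has more than $\ell$ vertices, and it is within $2D$ of a curve with at most $\ell$ vertices.

If $z^t$ has two vertices, then $\ell=1$ and $\mu_{t+1}\le4D$. Otherwise, by Lemma 1, $z^t$ has a shortcut simplification with error $8D$ that omits a vertex. So three consecutive vertices of $z^t$ are within $8D$ of three points that lie in order on a segment. The middle point is a convex combination of the outer points. The same combination of the outer vertices is within $16D$ of the middle vertex. Thus $\mu_{t+1}\le16D$ and $E_{t+1}\le17D$. ◀

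▶ **Lemma 5.** *If $\rho=\operatorname{opt}(Q)>0$, then some candidate lies in $[\rho/4,17\rho]$.*

**Proof.** Take an optimal solution and assign each curve to a nearest center. For each center $c$ with a nonempty cluster, choose a member $z_c$. Replace $c$ by a curve $c'$ that is closest to $z_c$ among those with at most $\mathbf{cplx}(c)$ vertices. Then $\mathbf d_F(z_c,c')\le\rho$, and $\mathbf d_F(y,z_c)\le2\rho$ for each member $y$ of the cluster. If all these distances were below $\rho/2$, the new centers would have radius below $\rho$ within the budget. So one of them is at least $\rho/2$, and Lemma 4 applies to it. ◀

To *test* a value $x$, we feed $Q$ to a new instance with guess $4x$ that uses the 8-simplifier. The test *fails* if the instance overflows. By Lemma 3, failure implies $\operatorname{opt}(Q)>4x$, and success implies $\operatorname{opt}(Q)\le40x$.

**Algorithm 2** Estimate.

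```
Data: set of curves Q
Result: λ with λ ≤ opt(Q) ≤ 680λ
if the test of 0 succeeds then return 0
lo, hi ← 0, ∞
while some candidate lies strictly between lo and hi do
    x ← an approximate median of these candidates
    if the test of x fails then lo ← x else hi ← x
return hi/17
```

▶ **Lemma 6.** *Algorithm 2 (Estimate) returns $\lambda$ with $\lambda\le\operatorname{opt}(Q)\le680\lambda$ in $O(M^2\log M)$ time and $O(M)$ space.*

**Proof.** Let $\rho=\operatorname{opt}(Q)$. If the first test succeeds, then $\rho=0$. Otherwise $4\,\mathit{lo}<\rho\le40\,\mathit{hi}$ holds throughout. The candidate of Lemma 5 exceeds $\mathit{lo}$, so at the end it is at least $\mathit{hi}$. Thus $\mathit{hi}\le17\rho$, which gives both bounds. This argument does not require the test to be monotone.

A test takes $O(M^2)$ time and $O(M)$ space. There are at most $M$ candidates of type (ii), and we compute them once in $O(M^2)$ time. View the candidates as a multiset with $M+1$ rows of length $O(M)$: one row for each vertex and one for type (ii).

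In each round, generate the rows one at a time. For each row, keep only the number of its values in $(\mathit{lo},\mathit{hi})$ and their median. Let $x$ be the median of these medians, weighted by the counts. At least a quarter of the remaining values are at most $x$, and at least a quarter are at least $x$. So there are $O(\log M)$ rounds, each taking $O(M^2)$ time and $O(M)$ space. ◀

## 4 Dynamic L-budget clustering

Fix a $\gamma$-simplifier with $\gamma\le8$, and let $0<\varepsilon\le1/2$. Set
$$\delta=\varepsilon/30,\qquad b=1+\delta,\qquad J=\Big\lceil\log_b\frac{3+\gamma}{\delta}\Big\rceil,\qquad A=b^J.$$
Then $J=O(\varepsilon^{-1}\log\varepsilon^{-1})$ and $\delta A\ge3+\gamma$.

We maintain a list of $J$ instances with guesses $r,rb,\dots,rb^{J-1}$. Initially $r=0$ and all instances are empty. Let $Z$ be the set of curves inserted so far. We call the list *valid* if it has the following properties.

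- **(I1)** For each instance, with guess $r'$, the set $P$ of curves fed to it satisfies $H(P,Z)\le\delta r'$.
- **(I2)** The smallest guess $r$ satisfies $\operatorname{opt}(Z)\ge(1-\delta)r/b$.
- **(I3)** No instance has overflowed.

The initial list is valid. Algorithm 3 restores validity after an insertion. If the radius jumps far, it restarts all instances at the estimate. Otherwise it advances the list one guess at a time.

**Algorithm 3** Insert.

```
Data: valid list with smallest guess r, new curve z
Result: valid list, centers C, upper bound R on their radius
Q ← (centers of the first instance) ∪ {z}
λ ← Estimate(Q)
if λ > Ar then
    replace the list by new instances with guesses λ, λb, ..., λb^(J-1)
    feed Q to each of them
else
    feed z to every instance
while some instance has overflowed do
    remove the first instance, and let r' be its guess
    append a new instance with guess Ar' and feed Q to it
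return the centers of the first instance, and (2+γ+δ) times its guess
```

▶ **Lemma 7.** *Properties (I1) and (I2) hold at every evaluation of the loop condition in Algorithm 3 (Insert).*

**Proof.** Let $r$ be the smallest guess before the insertion, and let $Z$ include $z$. Adding the same curve to two sets does not increase their Hausdorff distance. So an old instance keeps (I1) when it is fed $z$. By the same observation, (I1) and Lemma 3,
$$H(Q,Z)\le(2+\gamma+\delta)r\le\delta Ar.\tag{2}$$
The smallest guess never decreases, so every new instance has guess at least $Ar$. Hence (2) gives (I1) for the new instances.

If the list is replaced, then (1), (2) and Lemma 6 give $\operatorname{opt}(Z)\ge\lambda-\delta Ar\ge(1-\delta)\lambda$, which implies (I2). Otherwise (I2) is inherited, since $\operatorname{opt}$ is monotone.

In an iteration of the loop, some instance with guess $r''\ge r'$ has overflowed. Lemma 3, (I1) and (1) give $\operatorname{opt}(Z)>(1-\delta)r''\ge(1-\delta)r'$. The smallest guess becomes $br'$, so (I2) holds again. ◀

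▶ **Lemma 8.** *The loop of Algorithm 3 (Insert) ends after $O(J)$ iterations.*

**Proof.** Let $r_1$ be the smallest guess when the loop is reached. In both branches, $\lambda\le Ar_1$.

If $r_1=0$, then $r=\lambda=0$. By (2) and Lemma 6, $\operatorname{opt}(Z)=0$. By (I1), (1) and Lemma 3, no instance has overflowed.

Let $r_1>0$. An instance with guess at least $680Ar_1$ was created inside the loop and has been fed only $Q$. Its guess is at least $680\lambda\ge\operatorname{opt}(Q)$, so it has not overflowed. Each iteration multiplies the smallest guess by $b$. The loop therefore ends after at most $J+\lceil\log_b680\rceil=O(J)$ iterations. ◀

▶ **Theorem 9.** *Let $0<\varepsilon\le1/2$. Under insertion of planar curves, Algorithm 3 (Insert) deterministically maintains centers of total complexity at most $L$ and radius at most $(3+\varepsilon)\operatorname{opt}(Z)$. Inserting a curve with $m$ vertices takes $O(\varepsilon^{-1}\log\varepsilon^{-1}\cdot M^2\log^2M)$ worst-case time, where $M=L+m$, and $O(L\varepsilon^{-1}\log\varepsilon^{-1}+m)$ space.*

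*In any fixed dimension, with the same budget and space, it achieves ratio $6+\varepsilon$ in $O^*(M^3)$ time, or ratio $10+\varepsilon$ in $O^*(M^2\log M)$ time.*

**Proof.** By Lemmas 7 and 8, the list is valid after each insertion. Let $r$ be its smallest guess. By Lemma 3 and (I1), the returned centers have complexity at most $L$ and radius at most $R=(2+\gamma+\delta)r$. By (I2), and since $\gamma\le8$ and $\delta\le1/30$,
$$R\le(2+\gamma+\delta)\frac{1+\delta}{1-\delta}\operatorname{opt}(Z)\le(2+\gamma+22\delta)\operatorname{opt}(Z)\le(2+\gamma+\varepsilon)\operatorname{opt}(Z).$$

We have $\mathbf{cplx}(Q)\le M$. Feeding $Q$ or $z$ to one instance takes $O(ML)$ time for distance decisions and $O(T(M))$ time for simplifications. This happens $O(J)$ times. With Lemma 6, the total time is $O(J(M^2+T(M))+M^2\log M)$.

Each instance retains at most $L$ vertices, and all subroutines share $O(M)$ working space. The three simplifiers of Lemma 2 now give the three claims. ◀

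Our lower bound counts bits, so we also record the bit size of the stored state.

▶ **Remark 10.** For planar curves with integer coordinates in $[-U,U]$, ratio $3+\varepsilon$ can be maintained with $O(L\varepsilon^{-1}\log\varepsilon^{-1}\log(U/\varepsilon))$ bits stored between insertions.

To see this, round each positive $\lambda$ down to a power of two, which changes 680 to 1360. In an instance with guess $r'>0$, round the vertices of each new center to the grid whose mesh is the largest power of two not exceeding $\delta r'$. This yields a $(1+\delta)$-simplifier and ratio $3+23\delta\le3+\varepsilon$.

While $r=0$, centers consist of input vertices. Every positive candidate for such curves is at least $1/(3U)$, so the first positive guess is $\Omega(1/U)$. By (I2), all guesses are $O(U/\varepsilon)$, and by (I1) so are all stored coordinates. Each positive guess has the form $2^ib^j$ and is stored as the pair $(i,j)$. Thus every stored number needs $O(\log(U/\varepsilon))$ bits.

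## 5 Strings with no short common supersequence

All families of strings in this section are finite and nonempty, and their members are nonempty. A string *contains* another if it has it as a subsequence. Let $\operatorname{scs}(F)$ be the least length of a string that contains every member of $F$.

We use two products, in the spirit of the self-improvement argument of Jiang and Li [14]. Let $F^h$ consist of all concatenations of $h$ members of $F$. Let $F_1,F_2,F_3$ be copies of $F$ over disjoint alphabets, and put
$$F^\triangle=\{ss' : s\in F_i,\ s'\in F_j,\ i\ne j\}.$$

▶ **Lemma 11.** *We have $\operatorname{scs}(F^h)\ge h\operatorname{scs}(F)$ and $\operatorname{scs}(F^\triangle)\ge5\operatorname{scs}(F)$.*

**Proof.** Let $w$ contain all members of $F^h$, and take its shortest prefix that contains all members of $F$. This prefix has length at least $\operatorname{scs}(F)$, and some member of $F$ is contained in no shorter prefix. So the rest of $w$ contains all members of $F^{h-1}$, and induction gives the first claim.

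Let $w$ contain all members of $F^\triangle$. Let $e_i$ be the last position of the shortest prefix that contains all of $F_i$, and let $f_i$ be the first position of the shortest such suffix. For $i\ne j$, choose $s\in F_i$ that needs the whole prefix and $s'\in F_j$ that needs the whole suffix. Since $w$ contains $ss'$, we get $e_i<f_j$.

If $f_i\le e_i$ and $f_j\le e_j$ held for some $i\neq j$, then $e_i<f_j\le e_j<f_i\le e_i$, which is impossible. So for at least two indices the prefix and the suffix are disjoint. Each of these two alphabets accounts for at least $2\operatorname{scs}(F)$ letters of $w$, and the third for at least $\operatorname{scs}(F)$. ◀

A *system* $(F,x,n,\beta)$ consists of a family $F$ and a random string $x$ of fixed length $n$ that contains each fixed member of $F$ with probability at least $\beta>0$. Its *quality* is $\beta\operatorname{scs}(F)/n$.

Given a system, we embed $s_1\cdots s_h\in F^h$ into a concatenation of $t$ independent copies of $x$ by a *scan*. We visit the copies in order and place the next piece $s_i$ in the current copy if that copy contains it. Call a copy successful if it receives a piece or no piece is left. Conditioned on the earlier copies, each copy is successful with probability at least $\beta$. Hence
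$$\Pr[\text{the scan leaves a piece unplaced}]\le\Pr[\operatorname{Bin}(t,\beta)<h].\tag{3}$$

▶ **Lemma 12.** *For every $G$ there is a system $(F,x,n,\beta)$ with $\beta\ge1/2$ and $\operatorname{scs}(F)\ge Gn$.*

**Proof.** A single letter gives a system of quality 1. We show how to turn a system of quality $\omega$ into one of quality at least $1.02\,\omega$ with $\beta\ge1/2$. Repeating this proves the lemma, since $\operatorname{scs}(F)/n$ is at least the quality.

Put $\eta=1/200$. Let $x'$ be the concatenation of $t$ independent copies of $x$, and let $F'=F^h$ with $h=\lceil(1-\eta)\beta t\rceil$. For large $t$, by (3) and the law of large numbers, $x'$ contains each member of $F'$ with probability at least $1-\eta$. Its length is $n'=tn$, and Lemma 11 gives $\operatorname{scs}(F')/n'\ge(1-\eta)\omega$.

Take independent copies $x'_1,x'_2,x'_3$ of $x'$ over three disjoint alphabets, and an independent uniformly random permutation $(i,j,k)$ of $(1,2,3)$. Put
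$$x''=x'_i\,x'_j\,x'_k\,x'_i .$$
Five of the six ordered pairs of distinct indices occur in order in $(i,j,k,i)$; only $(k,j)$ does not. So $x''$ contains each member of $(F')^\triangle$ with probability at least $\frac56(1-\eta)^2>\frac12$. By Lemma 11, the new quality is at least
$$\tfrac56(1-\eta)^2\cdot\tfrac54(1-\eta)\,\omega=\tfrac{25}{24}(1-\eta)^3\omega>1.02\,\omega.$$
◀

We next make the failure probability exponentially small. We also bound the gaps in the embeddings, which will keep our curves short. A string $s$ *$\Delta$-fits* into $x$ if it has an embedding as a subsequence that skips at most $\Delta$ letters before the first matched letter and between any two consecutive matched letters.

▶ **Lemma 13.** *For every $G\ge1$ there are positive integers $q,\Delta,n_1$ and $p\ge2$ with the following property. For every positive multiple $n$ of $n_1$, there are a family $F$ of strings of length at most $n$ and codewords $x_1,\dots,x_N$ of length $n$, all over $\{1,\dots,q\}$, such that:*

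1. *$N=2^{\Omega(n)}$, with a constant that depends only on $G$;*
2. *$\operatorname{scs}(F)>Gn$;*
3. *every $s\in F$ $\Delta$-fits into all but at most $p-1$ of the codewords.*

**Proof.** By Lemma 12, take a system $(F_0,x,n_0,1/2)$ with $\sigma:=\operatorname{scs}(F_0)\ge9Gn_0$. Let $q$ be the size of its alphabet, and let $y$ be a shortest common supersequence of $F_0$.

A *round* consists of $\sigma$ independent copies of $x$ followed by $y$, and has length $\sigma(n_0+1)$. Let $n_1$ be the length of four rounds and $\Delta$ the length of two. A random codeword consists of $t$ independent rounds, where $n=t\sigma(n_0+1)$ and $t$ is a multiple of 4.

Put $h=t\sigma/4$ and $F=F_0^h$. Members of $F_0$ have length at most $n_0$, so members of $F$ have length at most $n$. By Lemma 11,
$$\operatorname{scs}(F)\ge h\sigma\ge\tfrac94G\,t\sigma n_0\ge\tfrac98Gn>Gn .$$

Embed a fixed $s\in F$ by a scan that also places the next piece in each copy of $y$. Every round then receives a piece until none is left. So if the scan places all pieces, $s$ $\Delta$-fits into the codeword. The argument for (3) still applies to the $t\sigma=4h$ copies of $x$. By Hoeffding's inequality, the scan fails with probability at most $\Pr[\operatorname{Bin}(4h,1/2)<h]\le e^{-h/2}$.

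Draw $N=\lfloor e^{h/4}\rfloor$ independent codewords. Since $h=n/(4(n_0+1))$, property 1 holds. The probability that some $s\in F$ fails to fit into $p$ of them is at most
$$|F_0|^h\,(Ne^{-h/2})^p\le(|F_0|\,e^{-p/4})^h .$$
This is below 1 for any integer $p>4\ln|F_0|$. ◀

## 6 A space lower bound

Fix $0<\varepsilon\le1/2$ and an augmentation factor $\alpha\ge1$. Choose a convex polygon $K$ with rational vertices that lies in the closed unit disk and has the closed disk of radius $1-\varepsilon/3$ about the origin in its interior. Its number $g$ of vertices depends only on $\varepsilon$. Apply Lemma 13 with $G=10\alpha g$ to obtain $q,\Delta,n_1,p$, and let $n$ be a multiple of $n_1$.

Fix a vertex $u$ of $K$. For a letter $a\in\{1,\dots,q\}$, the curve $\Gamma_a$ goes from the origin to $u$. It then makes one clockwise lap along the boundary of $K$, then $q+a$ counterclockwise laps, then one more clockwise lap, and returns to the origin. It has at most $(2q+2)g+3\le5qg$ vertices.

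We write $2\Gamma_a$ and $3\Gamma_a$ for scaled copies, and use products and powers for concatenation. The *buffer* is $B=\Gamma_1\cdots\Gamma_q$. For strings $s=a_1\cdots a_j$ with $j\le n$ and $x=a'_1\cdots a'_n$, define
$$z_s=B^\Delta(3\Gamma_{a_1})\,B^\Delta(3\Gamma_{a_2})\cdots B^\Delta(3\Gamma_{a_j})\,B^n,\qquad c_x=(2\Gamma_{a'_1})\cdots(2\Gamma_{a'_n}).$$
With $\ell=5qgn$ and the constant $k=q\Delta+q+1$, we have $\mathbf{cplx}(c_x)\le\ell$ and $\mathbf{cplx}(z_s)\le k\ell$.

▶ **Lemma 14.** *If $s$ $\Delta$-fits into $x$, then $\mathbf d_F(z_s,c_x)\le1$.*

**Proof.** Each $\Gamma_a$ lies in the unit disk, so $\mathbf d_F(2\Gamma_a,3\Gamma_a)\le1$, and $B$ is within distance 1 of the origin. Also $\mathbf d_F(2\Gamma_a,B)\le1$: wait at the origin until $B$ reaches $\Gamma_a$, follow it at twice the scale, and wait again.

Match each embedded letter of $x$ to its copy in $z_s$, and each skipped letter to one buffer. There are enough buffers in every gap and at the end. Traverse the unused buffers while $c_x$ waits at the origin. ◀

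▶ **Lemma 15.** *Every planar curve $c$ determines a string $w(c)$ of length at most $\mathbf{cplx}(c)/q$ that contains every $s$ with $\mathbf d_F(c,z_s)\le3-\varepsilon$.*

**Proof.** We measure angles about the origin in full turns. A parameter interval $[t_1,t_2]$ is an *ascent* of $c$ if there are $t_0<t_1<t_2<t_3$ such that $c$ avoids the origin on $[t_0,t_3]$ and a continuous angle function $\theta$ of $c$ satisfies:

- **(A1)** on $[t_0,t_3]$, $t_1$ is the last minimum point of $\theta$ and $t_2$ is the first maximum point;
- **(A2)** $\theta(t_0)-\theta(t_1)\ge1/2$ and $\theta(t_2)-\theta(t_3)\ge1/2$;
- **(A3)** $\theta(t)-\theta(t')<1/2$ whenever $t_1\le t\le t'\le t_2$.

The ascent has *label* $a\in\{1,\dots,q\}$ if $\theta(t_2)-\theta(t_1)$ differs from $q+a$ by less than $1/2$. It has at most one label.

*Two ascents are equal or disjoint.* Suppose that $[t_1,t_2]$ and $[t_1',t_2']$ intersect, with $t_1\le t_1'$. We may use one angle function on $[t_0,t_3]\cup[t_0',t_3']$. We have $t_1'\in[t_1,t_2]$, and $\theta$ drops by at least $1/2$ from $t_0'$ to $t_1'$. By (A3) for the first ascent, $t_0'<t_1$. So $t_1$ and $t_1'$ both lie in $[t_0,t_3]\cap[t_0',t_3']$, and (A1) forces $t_1=t_1'$. The symmetric argument gives $t_2=t_2'$.

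Along a segment that avoids the origin, $\theta$ changes by less than $1/2$. A labeled ascent therefore contains at least $q$ vertices of $c$. Let $w(c)$ list the labels of the labeled ascents in order. Its length is at most $\mathbf{cplx}(c)/q$.

*Each letter of $s$ produces an ascent.* Fix a matching of $c$ and $z_s$ at distance at most $3-\varepsilon$, and an occurrence of a letter $a$ in $s$. Put $h=q+a\ge2$. Consider the time interval in which $z_s$ runs through the laps of this copy of $3\Gamma_a$, and regard all angles as functions of time.

The angle $\varphi$ of $z_s$, suitably shifted, falls from 1 to 0, rises to $h$, and falls to $h-1$. The point on $z_s$ has norm greater than $3-\varepsilon$, so it has positive inner product with the matched point on $c$. Thus $c$ avoids the origin and has a continuous angle function, with the same shift, that satisfies $|\theta-\varphi|<1/4$.

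Let $\tau_1$ and $\tau_2$ be times at which $c$ is at the last minimum point and the first maximum point of $\theta$ on the traversed subcurve. Then
$$|\theta(\tau_1)|<1/4\qquad\text{and}\qquad|\theta(\tau_2)-h|<1/4 .$$
Hence $\varphi(\tau_1)<1/2$ and $\varphi(\tau_2)>h-1/2$, which implies $\tau_1<\tau_2$. The angle $\theta$ starts above $3/4$ and ends below $h-3/4$. This gives (A1) and (A2), with $[t_0,t_3]$ the traversed parameter interval.

For (A3), let $\tau_1\le\tau\le\tau'\le\tau_2$. If $\tau$ belongs to the first clockwise lap, then
$$\theta(\tau)<\varphi(\tau)+\tfrac14\le\varphi(\tau_1)+\tfrac14<\theta(\tau_1)+\tfrac12\le\theta(\tau')+\tfrac12 .$$
The case in which $\tau'$ belongs to the last clockwise lap is symmetric. In the remaining case $\varphi(\tau)\le\varphi(\tau')$, and again $\theta(\tau)-\theta(\tau')<1/2$.

We have found an ascent with label $a$ in the interior of the traversed parameter interval. For successive letters of $s$, these intervals are in order and have disjoint interiors. So $w(c)$ contains $s$. ◀

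We reduce from $p$-party set disjointness. The players hold sets $X_1,\dots,X_p\subseteq\{1,\dots,N\}$. Either the sets are pairwise disjoint, or they all share one element and are otherwise pairwise disjoint. For fixed $p\ge2$, a randomized protocol that distinguishes these cases with error at most $1/3$ writes $\Omega(N)$ bits on a shared blackboard, however many rounds it uses [4].

▶ **Theorem 16.** *Fix $0<\varepsilon\le1/2$ and $\alpha\ge1$, and let $L$ be sufficiently large. Consider a randomized algorithm that makes $\nu$ passes over a stream $Z$ of planar curves with at most $L$ vertices each, and stores at most $W$ bits between curves. Suppose that at the end it outputs, with probability at least $2/3$, centers of total complexity at most $\alpha L$ and radius at most $(3-\varepsilon)\operatorname{opt}(Z)$. Then $\nu W=2^{\Omega(L)}$.*

*This holds already for streams of $2^{O(L)}$ curves whose coordinates are integers of size $O(1)$. All hidden constants depend only on $\varepsilon$ and $\alpha$.*

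**Proof.** Let $n$ be the largest multiple of $n_1$ for which $k\ell=5kqgn\le L$. Then $L\le2k\ell$ and $n=\Theta(L)$. Take $F$ and $x_1,\dots,x_N$ from Lemma 13. For $s\in F$, let $Z_s$ consist of the $k$ translates of $z_s$ by $(7i,0)$ for $1\le i\le k$. Each has at most $L$ vertices. Put
$$Y(s)=\{i : s\text{ does not }\Delta\text{-fit into }x_i\},$$
so that $|Y(s)|\le p-1$.

We first claim that for every set $C$ with $\mathbf{cplx}(C)\le\alpha L$, there is an $s\in F$ such that $C$ does not cover $Z_s$ with radius $3-\varepsilon$. Suppose otherwise. Curves with different translations start at least 7 apart, so they cannot share a center. Hence one translate of $\{z_s:s\in F\}$ is covered by centers of total complexity at most
$$\alpha L/k\le2\alpha\ell=qGn .$$
Translate these centers back and concatenate their strings $w(c)$. By Lemma 15, we obtain a common supersequence of $F$ of length at most $Gn$. This contradicts Lemma 13.

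Now consider an input to set disjointness. Player $j$ contributes to the stream the set $Z_s$ for every $s\in F$ with $Y(s)\cap X_j=\emptyset$. The players simulate the algorithm by passing on its memory, using at most $p\nu W$ bits.

The last player obtains the output $C$, and replaces it by $\emptyset$ if its complexity exceeds $\alpha L$. This player then chooses an $s$ as in the claim and announces $Y(s)$. Every player announces which elements of $Y(s)$ they hold. They answer "intersecting" exactly if one of these elements is held by two players. These last steps take $O(\log N)$ bits.

If the sets are pairwise disjoint, the answer is always correct. Suppose that they share an element $i$. Then every contributed string $\Delta$-fits into $x_i$. By Lemma 14, the $k$ translates of $c_{x_i}$ cover the stream with radius 1, and their total complexity is at most $k\ell\le L$. So with probability at least $2/3$, the set $C$ covers the whole stream with radius $3-\varepsilon$.

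In that event, no player contributed the chosen set $Z_s$. Thus $Y(s)$ meets all $p$ sets $X_j$. Since $|Y(s)|\le p-1$, one of its elements is held by two players, and the answer is correct.

It follows that $p\nu W+O(\log N)=\Omega(N)$, so $\nu W=2^{\Omega(L)}$. The stream has at most $pk|F|\le pk(q+1)^n=2^{O(L)}$ curves. Their vertices come from a fixed finite set of rational points, so one scaling makes all coordinates bounded integers. ◀

## 7 Conclusion

For planar curves with at most $L$ vertices, a $(3+\varepsilon)$-approximate L-budget clustering can be maintained under insertions without resource augmentation and in near-quadratic time per insertion. For fixed $\varepsilon$ and bounded integer coordinates, ratio $3+\varepsilon$ needs only $O(L)$ stored bits (Remark 10). Ratio $3-\varepsilon$ needs $2^{\Omega(L)}$ bits, even with any constant augmentation and any constant number of passes (Theorem 16).

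Our results do not settle ratio exactly 3, or whether the factor $\log\varepsilon^{-1}$ in the space bound is necessary. In higher dimensions, a simplifier with smaller $\gamma$ would directly lower our ratio of $2+\gamma+\varepsilon$. Finally, we hold each arriving curve in memory while processing it. Very long curves can be simplified vertex by vertex at the cost of extra vertices [1, 8], and it would be interesting to keep the exact budget in that setting too.
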